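\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\title{Gate complexity of query-optimal estimation\\ of unitary channels}
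\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unitary channel on a $d$-dimensional qudit can be estimated to diamond-norm error $\eps$ with $\Theta(d^2/\eps)$ queries [Haah, Kothari, O'Donnell, and Tang, FOCS 2023].
That algorithm spends about $d^2$ gates on every query, and its authors asked whether small circuits could do as well.
We show that the answer depends on the number of qubits.
We give an algorithm with $O(d^2/\eps)$ queries and $\Ot(d^2/\eps+d^{2.38})$ gates, down from $O(d^4/\eps)$.
A version with $\Ot(d)$ qubits uses $\Ot(d^2/\eps+d^3)$ gates.
Both work by simulating an interferometer fed with squeezed light.
We then prove that extra space is necessary.
On $\polylog(d)$ qubits, a query-optimal algorithm needs $d^4/(\eps\polylog d)$ gates once $\eps\le1/\polylog(d)$.
Moreover, circuits of size up to about $d^{2/3}$ cannot reach the Heisenberg scaling at all: they need $\Omega(d^2/\eps^2)$ queries.
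\end{abstract}

\tableofcontents

\section{Introduction}

To characterize an unknown quantum gate, one places it inside circuits built from known gates and studies the measurement outcomes.
The cost of this process tomography has three parts: the uses of the unknown gate, the known gates around them, and the qubits that hold the state.
For unitary channels the first part is settled.
Haah, Kothari, O'Donnell, and Tang~\cite{HKOT} estimate an unknown $Z\in\mathsf U(d)$ to diamond-norm error $\eps$ with $O(d^2/\eps)$ queries and no ancillas, and they prove a matching lower bound.
However, their algorithm applies a generic known unitary after every query.
With optimal synthesis~\cite{SBM}, this comes to $O(d^4/\eps)$ two-qubit gates.
The first open problem in their paper is whether circuits of depth $\poly(\log d,1/\eps)$ would suffice.

In this paper we keep the optimal number of queries and, at high precision, bring the gate count down to $\polylog(d/\eps)$ per query.
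Write $d=2^n$ and $\cU(X):\rho\mapsto X\rho X^\dagger$.
Fix a constant $\omega\le3$ larger than the exponent of matrix multiplication, such as $\omega=2.38$~\cite{CW}.

\begin{theorem}[Upper bound]\label{thm:upper}
For every integer $1\le k\le d$ and every $\eps\in(0,1)$, there is an algorithm that queries an unknown $Z\in\mathsf U(d)$ and outputs a classical description of a unitary $\widehat Z$, with the following properties.
\begin{enumerate}
\item \textup{(Query complexity)} It makes $O(d^2/\eps)$ queries to $Z$, none of them controlled or inverted.
\item \textup{(Space complexity)} It uses $\Ot(dk)$ qubits.
\item \textup{(Gate complexity)} It uses $\Ot(d^2/\eps+d^3/k^{3-\omega})$ two-qubit gates in total, and $\poly(d,1/\eps)$ classical time.
\item \textup{(Closeness of output unitary)} $\E\|\cU(\widehat Z)-\cU(Z)\|_\diamond^2\le\eps^2$.
\end{enumerate}
\end{theorem}

Queries alone account for $\Omega(d^2/\eps)$ operations.
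So the total circuit size is optimal up to logarithmic factors when $k=1$ and $\eps\le1/d$, and also when $k=d$ and $\eps\le d^{2-\omega}$.
The price is space, and our second result shows that this price cannot be avoided.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c>0$ such that the following holds for $d\ge1/c$ and $\eps\le c$.
Suppose an algorithm uses $S$ qubits, $G$ gates, and $Q$ queries to $Z$ or controlled-$Z$, and for every $Z$ achieves $\|\cU(\widehat Z)-\cU(Z)\|_\diamond\le\eps$ with probability at least $2/3$.
\begin{enumerate}
\item[(a)] With $\gamma=n+G/Q$,
\[
Q\ge c\cdot\min\Big\{\frac{d^2}{\eps^2Sn},\ \frac{d^{7/3}}{\eps\sqrt S\,(\gamma n)^{1/6}}\Big\}.
\]
\item[(b)] If each of its circuits has size at most $c(d/n)^{2/3}$, then $Q\ge c\,d^2/\eps^2$, whatever the value of $S$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gates}
For every constant $C$ there is $c'>0$ such that, if $Q\le Cd^2/\eps$, $S\le c'(d/n)^{2/3}$, and $\eps\le c'/(Sn)$, then $G\ge c'd^4/(\eps S^3n)$.
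\end{corollary}

Part (b) answers the question of~\cite{HKOT} in the negative for circuits of width $d^{o(1)}$.
For example, at $\eps=1/\log d$, such circuits of depth $\poly(\log d,1/\eps)$ need $\Omega(d^2/\eps^2)$ queries.
Corollary~\ref{cor:gates} shows that the $d^4/\eps$ gate count of~\cite{HKOT} is optimal, up to logarithmic factors, among query-optimal algorithms on $\polylog(d)$ qubits.
The table summarizes the picture for $O(d^2/\eps)$ queries.

\begin{center}
\begin{tabular}{lll}
\toprule
& Qubits & Gates\\
\midrule
\cite{HKOT} & $n$ & $O(d^4/\eps)$\\
Theorem~\ref{thm:upper}, $k=1$ & $\Ot(d)$ & $\Ot(d^2/\eps+d^3)$\\
Theorem~\ref{thm:upper}, $k=d$ & $\Ot(d^2)$ & $\Ot(d^2/\eps+d^{\omega})$\\
Corollary~\ref{cor:gates} & $S\le c'(d/n)^{2/3}$ & $\Omega(d^4/(\eps S^3n))$ for $\eps\le c'/(Sn)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Notation.}
The symbol $\Ot$ hides factors of $\polylog(d/\eps)$, or of $\polylog(d/\delta)$ in Section~\ref{sec:round}.
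We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $E_{ab}=\ket a\bra b$.
Logarithms are natural, and $\log^\pm x=\max(\pm\log x,0)$.

\subsection{Preliminaries: Algorithms and distances}

\begin{definition}\label{def:model}
An algorithm with $S$ qubits runs a sequence of circuits.
Each circuit starts in $\ket0^{\otimes S}$, applies arbitrary two-qubit gates and queries to any of its qubits, and ends by measuring all qubits in the computational basis.
Each circuit, and the final output, is chosen by a randomized classical computation on the earlier outcomes.
The numbers $G$ and $Q$ bound the total gates and queries in every execution.
The \emph{size} of a circuit is its number of gates plus its number of queries.
\end{definition}

The algorithm of~\cite{HKOT} has this form, and so does ours.
As in that paper, we treat classical numerical data as exact.
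The lower bound places no limit on classical computation.

We use the metric $\dist(U,V)=\min_{|\phi|=1}\|\phi U-V\|$.
By~\cite[Propositions 1.6 and 1.9]{HKOT},
\begin{equation}\label{eq:metrics}
\dist(U,V)\le\|\cU(U)-\cU(V)\|_\diamond\le2\dist(U,V),\qquad
1-\frac{|\Tr U^\dagger V|^2}{d^2}\le\frac14\|\cU(U)-\cU(V)\|_\diamond^2 .
\end{equation}
We use two more facts from that paper.
First, an estimator that has error at most $\delta$ with probability $0.51$ gives, after $O(\log(1/\eta))$ repetitions, one that has error at most $3\delta$ with probability $1-\eta$ (its Proposition 2.4).
Second, $Q=\Omega(d^2/\eps)$ in the setting of Theorem~\ref{thm:lower} (its Theorem 1.2).

\subsection{Prior work}

\paragraph{Query-optimal algorithms.}
He, Li, and Yang~\cite{HLY} attain $O(d^2/\eps)$ queries in one parallel round, and Scully and Zhou~\cite{SZ} give a near-optimal parallel algorithm.
These results concern the number and arrangement of the queries.

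\paragraph{Comparison to~\cite{SH}.}
The closest result to Theorem~\ref{thm:upper} is due to Schmidhuber and Harrow.
Their algorithm is query-optimal, including in the failure probability.
It uses $\poly(d,\log(1/\eps))$ gates together with two Schur transforms on all $Q$ queried qudits.
The standard circuit for that transform~\cite{BCH} costs $\poly(d,\log Q)$ gates per query.
Their construction also uses bosonic modes, and the Schur transforms disappear if the black box itself accepts bosonic registers.
Our algorithm uses the ordinary black box, has $\polylog(d/\eps)$ gates per query plus an explicit additive term, and can run in $\Ot(d)$ qubits.

\paragraph{Mass production.}
The interleaved unitary in~\cite{HKOT} can be amortized by running experiments side by side~\cite{Kre}.
Sun~\cite{Sun} implements $r$ copies of a unitary with $\Ot(d^2+dr)$ gates, which leaves $\Ot(d)$ gates per query.
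In the same $\Ot(d)$ space, Theorem~\ref{thm:upper} saves a further factor of $\min(d,1/\eps)$, up to logarithms.

\paragraph{Prior work on lower bounds.}
The paper~\cite{QMA} studies nonadaptive algorithms without ancillas, and finds an overhead of $\sqrt d$ at high precision.
Like us, it examines the cross terms between query positions.
Theorem~\ref{thm:lower} allows adaptivity and ancillas, and restricts gates instead.
We are not aware of an earlier tradeoff between queries and gates for this problem.

\paragraph{Sources of our techniques.}
The outer loop of Section~\ref{sec:boot}, with its schedule of failure probabilities, comes from~\cite{HKOT}.
The use of an eigenvector in place of a control qubit is standard and appears in their Appendix~B.
Interferometry with squeezed light goes back to Caves~\cite{Cav}; see~\cite{TFT,FILMM} for multimode versions in which the black box is itself optical.
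We use the quantum Hermite transform of~\cite{JISBJ}, where the three-shear factorization also appears.
Circuits for symmetric representations were given in~\cite{IJJS}, and circuits for symmetrization in~\cite{LCG}.

In the lower bound, studying a circuit through its derivative in $Z$ follows~\cite{OYM}.
Representation-theoretic bounds on inverting a unitary appear in~\cite{CYZ}.
Controlling advice through high moments is in the spirit of~\cite{CGLQ}.
Identity~\eqref{eq:PP} is due to Perelomov and Popov~\cite{PP}, and Section~\ref{sec:small} is a van Trees argument~\cite{GL}.

\subsection{Techniques}

\paragraph{Paying for the estimate once per probe.}
Suppose a known $V$ is within $\delta$ of $Z$.
The algorithm of~\cite{HKOT} amplifies the difference by running $(ZV^\dagger)^{1/\delta}$, so it pays for $V^\dagger$ at every query.
We amplify in parallel, using a symmetric state of $N=O(d/\delta)$ qudits.
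Such a state describes $N$ photons in $d$ modes and fits in $O(d\log N)$ qubits.
In this representation, applying $V^\dagger$ to all the photons costs about as much as a few matrix-vector products.
A squeezed state of $N$ photons then reveals a column of $ZV^\dagger$ to a small fraction of $\delta$.

\paragraph{Querying a compressed state.}
The black box acts on one qudit, so the photons must be unpacked before they can be queried.
We use beam splitters to move about $d$ photons at a time into a small buffer, query them, and merge them into an output register.
The buffer returns to the vacuum after each step, which keeps the space at $\Ot(d)$.

\paragraph{Lower bound.}
A circuit beats the $1/\eps^2$ scaling only if the effects of a perturbation at different queries add coherently.
We measure this by a sum $A$ of projectors, one for each query.
For Haar-random $Z$ and a fixed circuit with $m$ queries, we show that $\|A\|=O(1)$ except with probability roughly $e^{-\Omega(d^2/m^2)}$.
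This is small enough for a union bound over all circuits with about $d^2/m^2$ gates, so it covers adaptive choices.
A long circuit is then cut into blocks of $m$ queries, and each block amplifies a typical perturbation by only $O(\sqrt{Sm})$.
Jensen's formula turns this into a bound on likelihood ratios.

\subsection{Discussion}

\paragraph{The space threshold.}
At $\eps=1/d$, optimal queries with $\polylog(d)$ gates each are possible on $\Ot(d)$ qubits and impossible on $d^{2/3-\Omega(1)}$ qubits.
We do not know where in between the threshold lies.
We also do not know whether the exponent $7/3$ is attained, or whether the term $d^\omega$ can be removed.

\paragraph{Scope of the results.}
Our lower bound does not cover inverse queries, or free classical control in the middle of a circuit.
Our algorithm does not optimize depth, and we do not prove the $\eps^2$ bound on the averaged output channel from item 5 of~\cite[Theorem 1.1]{HKOT}.

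\section{Refining an estimate using $O(d^2/\delta)$ queries}\label{sec:round}

This section gives one round of the algorithm.

\begin{theorem}\label{thm:round}
Given $V\in\mathsf U(d)$, $\delta\in(0,2]$, and $1\le k\le d$, one can compute a unitary $V'$ using $O(d^2/\delta)$ queries, $\Ot(dk)$ qubits, and $\Ot(d^2/\delta+d^3/k^{3-\omega})$ gates, with the following guarantee.
If $\dist(V,Z)\le\delta$, then $\dist(V',Z)\le\delta/6$ with probability at least $0.9$.
\end{theorem}

A \emph{register} consists of $d$ bosonic modes, with Hilbert space $L^2(\mathbb R^d)=\bigoplus_j\mathrm{Sym}^j(\CC^d)$.
Its position and momentum operators satisfy $[x_a,p_b]=\ii\delta_{ab}$.
For a unitary $U$, let $\Gamma(U)$ act as $U^{\otimes j}$ on the states with $j$ photons.
Then $\Gamma(U)^\dagger(x+\ii p)\Gamma(U)=U(x+\ii p)$.

The \emph{probe} with mean $\alpha\in\CC^d$ is the pure Gaussian state with $\langle x+\ii p\rangle=\alpha$ whose quadratures are uncorrelated, with variance $\delta/2$ for each $x_a$ and $1/(2\delta)$ for each $p_a$.
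Write $U=X+\ii Y$ with $X,Y$ real, so that $\|X\|\le1$ and $\|Y\|\le\|U-I\|$.
If we apply $\Gamma(U)$ to the probe and measure $x$, the outcome is Gaussian with mean $\Real(U\alpha)$ and covariance
\begin{equation}\label{eq:cov}
\frac\delta2XX^T+\frac1{2\delta}YY^T\preceq\frac{\delta^2+\|U-I\|^2}{2\delta}\,I .
\end{equation}

Set $\tau=10^{-4}$ and $M=(5/\tau)^2$.
Fix a unit eigenvector $v$ of $V$, with eigenvalue $\beta$.
The next proposition, proved in Section~\ref{sec:anc}, says that this optical experiment can be run on qubits, up to a random phase.

\begin{proposition}\label{prop:experiment}
Consider the following experiment on at most $4k$ probes, each with $\|\alpha\|^2\le Md/\delta$.
Draw an eigenvalue $z$ of $Z$ from the spectral measure of $v$, apply $\Gamma(\beta\bar zZV^\dagger)$ to every probe, and measure $x$ in every mode.
The outcomes can be sampled to total variation distance $10^{-4}/d$ by one circuit with $O(kd/\delta)$ queries, $\Ot(dk)$ qubits, and $\Ot(kd/\delta+d^2k^{\omega-2})$ gates.
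\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We first analyze ideal experiments.
Choose the global phase of $Z$ so that $W=ZV^\dagger$ satisfies $\|W-I\|\le\delta$.
One run applies $U=\phi W$ with $\phi=\beta\bar z$.
Since $\E|\phi-1|^2=\|(Z-V)v\|^2\le\delta^2$, we have $|\phi-1|\le2\delta$ with probability at least $3/4$.

Let $\rho=\sqrt{Md/\delta}$.
The probes with means $\rho e_j$ and $-\ii\rho e_j$ give outcomes $x',x''$, and we estimate the column $Ue_j$ by $(x'+\ii x'')/\rho$.
Given $\phi$, the real and imaginary parts of the error are independent centered Gaussians.
By~\eqref{eq:cov}, each has covariance at most
\begin{equation}\label{eq:colcov}
\frac{\delta^2+\|U-I\|^2}{2Md}\,I .
\end{equation}

Split the columns into $\lceil d/k\rceil$ groups of size at most $k$.
A run for a group estimates each of its columns, and also makes a separate estimate $u$ of $Ue_1$, which we call the \emph{anchor}.
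Accept the run if $\|u-e_1\|\le4\delta$.
Repeat each group until a run is accepted, but stop and return $V$ if $200\lceil d/k\rceil$ runs do not suffice.
Proposition~\ref{prop:experiment} then gives the resource bounds.

By~\eqref{eq:colcov} and Gaussian concentration, except with probability $e^{-16d}$ an anchor satisfies
\begin{equation}\label{eq:anchor}
\|u-\phi We_1\|\le\tau(\delta+\|U-I\|)\le\tau(2\delta+|\phi-1|).
\end{equation}
So~\eqref{eq:anchor} holds in all runs except with probability $0.01$.
If it holds and $|\phi-1|\le2\delta$, the run is accepted.
Thus each run is accepted with probability at least $1/2$, and by Markov's inequality we stop early with probability at most $0.01$.
Conversely, acceptance and~\eqref{eq:anchor} give $|\phi-1|\le5\delta+\tau(2\delta+|\phi-1|)$.
Hence an accepted run has $|\phi-1|\le6\delta$, and its anchor has error at most $8\tau\delta$.

Let $\phi_i,u_i$ belong to the accepted run of group $i$.
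Choose the phase $\psi_i$ that minimizes $\|\psi_iu_i-u_1\|$.
The choice $\phi_1/\phi_i$ achieves $16\tau\delta$, so $|\psi_i\phi_i-\phi_1|\le32\tau\delta$.
Multiply the column estimates of group $i$ by $\psi_i$, and collect all the columns in a matrix $\widehat W$.
Then
\[
\|\widehat W-\phi_1W\|\le32\tau\delta+\|E\|,
\]
where $E$ is the matrix of column errors before rephasing.

Condition on all the phases and anchors.
Then $\Real E$ and $\Imag E$ have independent centered Gaussian columns, with covariance at most $25\delta^2I/(Md)$.
Adding independent centered noise to make each covariance equal to this bound can only increase the expected norm.
A standard Gaussian $d\times d$ matrix has expected norm at most $2\sqrt d$, so $\E\|E\|\le20\delta/\sqrt M=4\tau\delta$.
Therefore $\|E\|\le400\tau\delta$ except with probability $0.01$, and then $\|\widehat W-\phi_1W\|\le\delta/12$.
A unitary $W'$ nearest to $\widehat W$ is within $\delta/6$ of $\phi_1W$, and we return $V'=W'V$.

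Replacing at most $200d$ ideal experiments by circuits adds at most $0.02$ to the failure probability.
The total is at most $0.05$.
\end{proof}

\subsection{Ancillary results for the refinement step}\label{sec:anc}

We store a mode as its photon number in binary, truncated below a cutoff $L=\poly(d/\delta)$.
A \emph{beam splitter} between two registers is $\Gamma(R\otimes I_d)$, for a $2\times2$ rotation $R$.

\begin{lemma}\label{lem:gauss}
Let $\bar N$ and $1/\xi$ be at most $\poly(d/\delta)$.
For large enough $L=\poly(d/\delta)$, the following can be done with error $\xi$, up to a global phase, on states of mean photon number at most $\bar N$.
\begin{enumerate}
\item[(a)] Prepare a probe with $\|\alpha\|^2\le Md/\delta$, apply a beam splitter, or measure $x$ on a register, using $\Ot(d)$ gates.
\item[(b)] Apply $\Gamma(V)$, for a known $V$, to each of at most $4k$ registers, using $\Ot(d^2k^{\omega-2})$ gates and $\Ot(dk)$ qubits.
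\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi_j$ be the Hermite functions.
We use the following result~\cite[Theorem 2]{JISBJ}.
For all $L$ and $\xi'$ there is a grid size $L'$ with $L\le L'\le\poly(L,1/\xi')$, and a circuit $\mathcal H$ of size $\polylog(L/\xi')$, that implements
\[
\ket j\mapsto\sqrt h\sum_{-L'/2\le i<L'/2}\psi_j(ih)\ket i,\qquad h=\sqrt{2\pi/L'},
\]
with error $\xi'$ on the span of $\ket0,\dots,\ket{L-1}$.
By invoking it with a larger cutoff, we may take $L'$ to be as large a polynomial as we wish.

Identify $\ket i$ with the normalized indicator function of $[ih,(i+1)h)$.
The displayed map then sends a function $\psi$ to its step approximation on a window of length $L'h$.
A unit vector in the span of $\psi_0,\dots,\psi_{L-1}$ has $\|\psi'\|,\|x\psi\|\le\sqrt{2L}$.
So the step approximation has error at most $h\|\psi'\|+2\|x\psi\|/(L'h)=O(\sqrt{L/L'})$.
Truncating a state of mean photon number $\bar N$ at $L$ costs at most $\sqrt{\bar N/L}$.
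Thus, applying $\mathcal H$ to every mode produces the position wavefunction, with any desired inverse polynomial error.
Measuring the grid point and choosing a uniform point in its cell implements the measurement of $x$.

A \emph{shear} is an operator $e^{\ii q(x)}$ or $e^{\ii q(p)}$, where $q$ is a real polynomial of degree at most two with coefficients of size $\poly(d/\delta)$.
A shear keeps the mean photon number polynomially bounded.
To apply $e^{\ii q(x)}$, apply $\mathcal H$ to every mode, apply the phase $e^{\ii q}$ at the grid point, and invert $\mathcal H$.
Rounding $x$ to the grid changes $q$ by at most $h\poly(d/\delta)(1+\|x\|)$, which changes the state by at most $h\poly(d/\delta)$.
The previous paragraph applies to the ideal state both before and after the shear, so the total error is any desired inverse polynomial.
Shears in $p$ are conjugate to shears in $x$ by $\Gamma(\ii I)$, which is diagonal in the photon numbers.

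For a real symmetric $\Theta$ with $\|\Theta\|\le\pi/2$, we have, up to a phase,
\[
\Gamma(e^{\ii\Theta})=e^{\ii x^T\tan(\Theta/2)x/2}\;e^{\ii p^T\sin(\Theta)p/2}\;e^{\ii x^T\tan(\Theta/2)x/2}.
\]
Indeed, a real orthogonal change of coordinates reduces this to one mode, where it is the factorization of a rotation into three shears.
A symmetric unitary has commuting real and imaginary parts, so it is the square of some such $e^{\ii\Theta}$.
A general unitary $V=PDP^\dagger$, with $D$ diagonal, is the product of the symmetric unitaries $PDP^T$ and $\overline PP^\dagger$.
Hence $\Gamma(V)$ is a product of twelve shears.

A beam splitter consists of $d$ two-mode instances of this.
A probe is obtained from the vacuum by squeezing and displacing each mode.
A displacement is two linear shears, and squeezing is four shears because
\[
\begin{pmatrix}s&0\\0&1/s\end{pmatrix}=
\begin{pmatrix}1&s-s^2\\0&1\end{pmatrix}
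\begin{pmatrix}1&0\\-1/s&1\end{pmatrix}
\begin{pmatrix}1&s-1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\1&1\end{pmatrix}.
\]
This proves (a).

For (b), each shear needs the phase $\Tr(X^TAX)$, where $A$ is a known $d\times d$ matrix and the columns of $X$ are the positions of the registers.
After rounding $A$ and rescaling, all entries are $\Ot(1)$-bit integers.
Cut the matrices into $k\times k$ blocks, and apply the phase from each of the $O(d^2/k^2)$ block products in turn.

It remains to multiply $k\times k$ matrices reversibly with $\Ot(k^\omega)$ gates and $\Ot(k^2)$ qubits.
Take a rational bilinear algorithm that multiplies $a\times a$ matrices with $r$ multiplications, where the constant $a$ is large enough that $\log_a(2r)<\omega$.
Run it recursively modulo a sufficiently large $\Ot(1)$-bit prime.
Each recursive product is computed, added to the output, and uncomputed.
The gate count satisfies $g(k)\le2r\,g(k/a)+\Ot(k^2)$, and the space satisfies $s(k)\le s(k/a)+\Ot(k^2)$.
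These give the required bounds.
\end{proof}

Next we convert photon numbers into qudits.
A low-depth version is in~\cite{LCG}.
We include a short proof to fix the dependence on the error.

\begin{lemma}\label{lem:sym}
Let $b\ge d$.
Consider the isometry that maps $\ket{j_0,\dots,j_d}$, with $\sum_aj_a=b$, to the uniform superposition of the strings in $\{0,\dots,d\}^b$ that contain each $a$ exactly $j_a$ times.
It can be implemented with error $\xi$ using $b\polylog(b/\xi)$ gates.
\end{lemma}

\begin{proof}
If a classical bijection and its inverse both have circuits of size $b\polylog b$, then it can be applied in place at that cost, by computing and uncomputing.
Using prefix sums and sorting networks, we convert the counts into the sorted string in this way.

Write each letter with $n+1$ bits.
Say the state is at \emph{level $l$} if it is the uniform superposition of those rearrangements that are sorted by their top $l$ bits.
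We start at level $n+1$ and want to reach level $0$.

To pass from level $l$ to level $l-1$, divide the string into runs on which the top $l-1$ bits are constant.
For each run, prepare the uniform superposition of all bit patterns that have the length of the run and as many ones as the run has in bit $l$.
One pass over the positions does this for all runs.
At each position, rotate a fresh qubit to be $1$ with probability equal to the number of ones remaining divided by the number of positions remaining in the run.
The counters are functions of the string and the pattern, so they can be uncomputed.

Now interleave the two halves of each run according to its pattern.
This is a bijection from pairs of a level-$l$ string and a pattern to level-$(l-1)$ strings.
Its inverse reads off bit $l$ and sorts stably, and both directions are computed by sorting networks.
Every term has the same number of patterns, so the result is at level $l-1$.
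It suffices to compute the rotation angles to $O(\log(b/\xi))$ bits.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:experiment}]
Prepare the probes and apply $\Gamma(\beta V^\dagger)$ using Lemma~\ref{lem:gauss}.
Also prepare one \emph{reference} qudit in the state $v$, using $O(d)$ gates.
We show how to apply $\Gamma(\bar zZ)$ to a probe when the reference is an eigenvector of $Z$ with eigenvalue $z$.
The operation leaves the reference unchanged, apart from a phase.
The eigenspaces of $Z$ are orthogonal and we ignore the final measurement of the reference, so this produces the stated mixture over $z$.

\emph{Bounding the photon number.}
Let $\hat N$ be the photon number of a probe, which $\Gamma(\beta V^\dagger)$ preserves.
Let $y\in\CC^d$ be the outcome of measuring the probe in the coherent states.
For a state with $j$ photons, $\|y\|^2$ has the Gamma distribution with shape $j+d$.
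So for $0<t<1$,
\[
\E e^{t\hat N}\le\E(1-t)^{-\hat N-d}=\E e^{t\|y\|^2}.
\]
For a probe, $y$ is Gaussian with mean $\alpha/\sqrt2$ and independent real coordinates of variance at most $2/\delta$.
At $t=\delta/16$, the right side is at most $e^{t\|\alpha\|^2}2^d=e^{O(d)}$.
Hence there is an integer $N=O(d/\delta)$, with $N\ge d$, such that projecting every probe onto $\hat N\le N$ changes the state by at most $10^{-5}/d$.
We analyze the projected state.

\emph{Querying a buffer.}
Suppose a register holds at most $b$ photons.
Add an extra mode $0$ that holds the remainder, so that the total is exactly $b$, and apply Lemma~\ref{lem:sym}.
Each of the $b$ resulting slots holds either the letter $0$ or a qudit.
For each slot, swap the reference into its data qubits if the letter is $0$, query $Z$ on those qubits, and undo the swap.
This applies $z(1\oplus\bar zZ)$ to the slot.
Reversing the conversion, we have applied $z^b\,\Gamma(\bar zZ)$ to the register with $b$ queries.

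\emph{Streaming.}
Put $\mu=d+\log N$, $T=\lceil N/\mu\rceil$, and $b=\lceil C\mu\rceil$, for a large constant $C\ge6$.
Call the probe's register the source, and take two more registers in the vacuum, a buffer and a sink.
Let $U=\bar zZ$.
In step $t=1,\dots,T$, apply a beam splitter to the source and buffer, apply $\Gamma(U)$ to the buffer, and apply a beam splitter to the buffer and sink.
Choose the angles so that a single photon with initial state $\psi$ evolves as follows, where the entries are source, buffer, and sink:
\begin{align*}
\Big(\sqrt{1-\tfrac{t-1}T}\,\psi,\ 0,\ \sqrt{\tfrac{t-1}T}\,U\psi\Big)
&\mapsto\Big(\sqrt{1-\tfrac tT}\,\psi,\ \sqrt{\tfrac1T}\,\psi,\ \sqrt{\tfrac{t-1}T}\,U\psi\Big)\\
&\mapsto\Big(\sqrt{1-\tfrac tT}\,\psi,\ \sqrt{\tfrac1T}\,U\psi,\ \sqrt{\tfrac{t-1}T}\,U\psi\Big)
\mapsto\Big(\sqrt{1-\tfrac tT}\,\psi,\ 0,\ \sqrt{\tfrac tT}\,U\psi\Big).
\end{align*}
The angles depend only on $t$ and $T$.
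On $j$ photons, each operation acts by its $j$th tensor power.
So at the end the sink holds $\Gamma(U)$ applied to the input, and the other two registers are in the vacuum.

For an input with $j\le N$ photons, the number of photons in the buffer at any one step is binomial with parameters $j$ and $1/T$.
Its mean is at most $\mu$, so it exceeds $b$ with probability at most $2^{-b}$.
Using the buffer circuit in place of $\Gamma(U)$ therefore costs error at most $2\cdot2^{-b/2}$ per step.
Over all steps and probes this is at most $8dN2^{-b/2}\le10^{-5}/d$, for large $C$.

Each probe uses $Tb=O(N)$ queries and $T\cdot\Ot(d)=\Ot(N)$ gates.
The probes are processed one at a time in $\Ot(d)$ work qubits.
Finally, measure $x$.
We have used Lemmas~\ref{lem:gauss} and~\ref{lem:sym} only $\poly(d/\delta)$ times, so a suitable inverse polynomial $\xi$ makes their total error at most $10^{-5}/d$.
\end{proof}

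\section{Bootstrap of precision to error $\eps$}\label{sec:boot}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta_j=2^{1-j}$, and let $J$ be the least integer with $\delta_J\le\eps/11$.
Start from $V_0=I$, which is within $\delta_0=2$ of every unitary.
For $j=0,\dots,J-1$, run Theorem~\ref{thm:round} on $(V_j,\delta_j)$ a total of $O(J-j)$ times, and boost the confidence to obtain $V_{j+1}$.
If $\dist(V_j,Z)\le\delta_j$, then $\dist(V_{j+1},Z)\le\delta_{j+1}$ except with probability $8^{j-J}$.
If $\dist(V_{j+1},V_j)>2\delta_j$, which cannot happen while all rounds succeed, reset $V_{j+1}=V_j$.
Output $V_J$.

If the first failure is in round $j$, then the final error is at most $\delta_j+\sum_{i\ge j}2\delta_i\le5\delta_j$.
Hence
\[
\E\dist(V_J,Z)^2\le\delta_J^2+\sum_{j<J}8^{j-J}\cdot25\cdot4^{J-j}\delta_J^2\le26\,\delta_J^2 .
\]
Together with~\eqref{eq:metrics}, this gives item 4.
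The number of queries is $\sum_jO((J-j)d^2/\delta_j)=O(d^2/\eps)$.
There are $O(J^2)$ calls to Theorem~\ref{thm:round}, which gives the bounds on gates and qubits.
The classical work consists of linear algebra on $d\times d$ matrices and writing down the circuits.
\end{proof}

\section{Lower bounds}

We first show that small circuits respond weakly to perturbations of a random $Z$.
We then deduce the two parts of Theorem~\ref{thm:lower}.

\subsection{Key lemma: Small circuits do not amplify perturbations}

Let $\cC$ be a circuit on $S$ qubits with $w$ queries.
Write $\cC(Z)$ for its unitary, and $\cC_t$ for the unitary of the part before query $t$.
For a $d\times d$ matrix $H$, let $H^{(t)}$ be $H$ acting on the qubits of query $t$, tensored with $\ket1\bra1$ on the control if that query is controlled.
Put $H_t=\cC_t^\dagger H^{(t)}\cC_t$.
For every complex $\zeta$,
\begin{equation}\label{eq:interaction}
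\cC(Ze^{\ii\zeta H})=\cC(Z)\,e^{\ii\zeta H_w}\cdots e^{\ii\zeta H_1}.
\end{equation}
For $I\subseteq[w]$, let $K_I(H)=\sum_{t\in I}H_t$, and write $K=K_{[w]}$.

Introduce an auxiliary space $R=\CC^d$ and the projectors $\Phi_t=\frac1d\sum_{a,b}E_{ab}\otimes E_{ab}^{(t)}$.
Define
\[
A_I=\sum_{t\in I}\cC_t^\dagger\Phi_t\cC_t=\frac1d\sum_{a,b}E_{ab}\otimes K_I(E_{ab}),\qquad A=A_{[w]} .
\]
Then $0\preceq A_I\preceq A$ and $\Tr_RA_I\preceq|I|/d$.
Let $(T_\alpha)$ be an orthonormal basis of the Hermitian $d\times d$ matrices.
Since $\sum_\alpha T_\alpha\otimes T_\alpha=\sum_{a,b}E_{ab}\otimes E_{ba}$,
\begin{equation}\label{eq:variance}
\sum_\alpha K_I(T_\alpha)^2=d^2\Tr_R(A_I^2)\preceq d\,|I|\,\|A\| .
\end{equation}
Always $\|A\|\le w$, and equality holds when the circuit undoes $Z$ after each query.
Small circuits stay far from this.

\begin{proposition}\label{prop:good}
There is a constant $c_1>0$ with the following property.
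Let $m\ge1$, and suppose $S\le g$, $nm\le g$, and $nm^2g\le c_1d^2$.
Call $Z$ \emph{good} if $\|A\|\le16$ for every circuit on $S$ qubits with at most $m$ queries and $g$ gates.
Then a Haar-random $Z$ is good except with probability $e^{-ng}$.
\end{proposition}

Let $\cP_p\subset L^2(\mathsf U(d))$ be the polynomials of total degree at most $p$ in the entries of $Z$ and $\overline Z$.
Right translation is a unitary representation on $\cP_p$.
Let $\pi$ be its derivative, so that $(\pi(X)f)(Z)=\frac{\mathrm d}{\mathrm ds}f(Ze^{sX})|_{s=0}$ for antihermitian $X$, and extend $\pi$ complex-linearly.
Define the Hermitian operator
\[
B=\frac1d\sum_{a,b}E_{ab}\otimes\pi(E_{ab})\qquad\text{on }R\otimes\cP_p .
\]

\begin{lemma}\label{lem:trace}
If $p\le d^2/2$, then $\frac1d\Tr_R\frac{B^2}{1+B^2}\preceq6p/d^2$ on $\cP_p$.
\end{lemma}

\begin{proof}
Each monomial is a weight vector, so every irreducible summand $V_\lambda$ of $\cP_p$ has highest weight with $\sum_i|\lambda_i|\le p$.
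Fix a summand, and put $l_i=\lambda_i+d-i$.
View $R$ as the dual of the standard representation, so that $R\otimes V_\lambda=\bigoplus_iV_{\lambda-e_i}$, with nondominant weights omitted.
The Casimir operator acts on $V_\lambda$ as $c(\lambda)=\sum_i\lambda_i(\lambda_i+d+1-2i)$.
So $dB$ acts on $V_{\lambda-e_i}$ as $\frac12(c(\lambda)+d-c(\lambda-e_i))=l_i$.

By Schur's lemma, the partial trace of the projector onto $V_{\lambda-e_i}$ is the scalar $\dim V_{\lambda-e_i}/\dim V_\lambda$.
By Weyl's dimension formula this is $\prod_{j\ne i}(1-\frac1{l_i-l_j})$, which vanishes for the omitted weights.
Comparing residues gives
\begin{equation}\label{eq:PP}
\Tr_R(z-dB)^{-1}=1-\Pi_\lambda(z),\qquad\Pi_\lambda(z)=\prod_{j=1}^d\Big(1-\frac1{z-l_j}\Big).
\end{equation}
Taking imaginary parts at $z=\ii d$, we obtain $\frac1d\Tr_R\frac{B^2}{1+B^2}=1-\Imag\Pi_\lambda(\ii d)$.

For $\lambda=0$ the product telescopes, and $\Pi_0(\ii d)=1+\ii$.
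Changing one $l_j$ by $\pm1$ multiplies the product by $(1-(\ii d-a)^{-2})^{\pm1}$ for some integer $a$.
This factor is within $2/d^2$ of $1$, and at most $p$ such changes lead from $0$ to $\lambda$.
Hence $|\Pi_\lambda(\ii d)-\Pi_0(\ii d)|\le\sqrt2(e^{2p/d^2}-1)\le6p/d^2$.
\end{proof}

We now regard the circuit and $A$ as acting by multiplication on vector-valued functions of $Z$, with the Haar inner product.

\begin{lemma}\label{lem:form}
Suppose $\cC$ has at most $m$ queries and $144m(p+m)\le d^2$.
Then every $\xi\in R\otimes\cP_p\otimes\CC^{2^S}$ satisfies $\langle\xi,A\xi\rangle\le5\|\xi\|^2$.
\end{lemma}

\begin{proof}
Let $\|\xi\|=1$.
All states of the circuit on input $\xi$ have degree at most $p+m$, so we may use Lemma~\ref{lem:trace} with the bound $\eta=6(p+m)/d^2$.
We track the expectation of $(1+B^2)^{-1}$, which lies in $[0,1]$.
Gates commute with $B$ and do not change it.
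If $O_t$ is query $t$, the product rule gives $BO_t=O_t(B+\Phi_t)$.

Write $\Phi=\Phi_t$, and consider the contractions $F=(1+\ii B)^{-1}$ and $F'=(1+\ii(B+\Phi))^{-1}$.
If $\chi=\cC_t\xi$ is the state before the query, the tracked quantity drops by $\Real\langle\chi,(F-F')\chi\rangle$.
The resolvent identity says that $F-F'=\ii F\Phi F'$.

For any operator $Y$ that acts only on $R$ and the polynomials, $\Phi Y\Phi=\frac1d\Tr_R(Y)\Phi$.
The operator $1-F$ is normal, and $(1-F)(1-F)^\dagger=B^2/(1+B^2)$.
So Lemma~\ref{lem:trace} gives
\[
\|\Phi(1-F)\|\le\sqrt\eta,\qquad\|\Phi(1-F^\dagger)\|\le\sqrt\eta .
\]
Also $F'=F(1-\ii\Phi F')$, which rearranges to
\[
(1+\ii)\Phi F'=\Phi-\Phi(1-F)(1-\ii\Phi F').
\]
Thus $\Phi F^\dagger\chi=\Phi\chi+u$ and $(1+\ii)\Phi F'\chi=\Phi\chi+u'$, with $\|u\|\le\sqrt\eta$ and $\|u'\|\le2\sqrt\eta$.
Writing $a=\|\Phi\chi\|$, the drop is
\[
\Real\Big[\frac{1+\ii}2\langle\Phi\chi+u,\Phi\chi+u'\rangle\Big]\ge\frac{a^2}2-\frac{3a\sqrt\eta+2\eta}{\sqrt2}\ge\frac{a^2}4-6\eta .
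\]
The drops sum to at most $1$, and the values $a^2$ sum to $\langle\xi,A\xi\rangle$.
Hence $\langle\xi,A\xi\rangle\le4+24m\eta\le5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
Fix a circuit, and let $\mu_j=\E_Z\Tr A^j$ and $\ell=\lfloor d^2/(500m^2)\rfloor$.
For small $c_1$ we have $\ell\ge1$.
The entries of $A$ lie in $\cP_{2m}$.
For $j\le\ell$, applying Lemma~\ref{lem:form} to the columns of $A^j$ gives $\mu_{2j+1}\le5\mu_{2j}$.
For $j<\ell$, Cauchy--Schwarz then gives
\[
\mu_{2j+2}^2\le\mu_{2j+1}\mu_{2j+3}\le25\,\mu_{2j}\mu_{2j+2}.
\]
So $\mu_{2\ell}\le25^\ell d2^S$, and by Markov's inequality
\[
\Pr[\|A\|>15]\le d2^S9^{-\ell}\le9d2^Se^{-d^2/(250m^2)} .
\]

Round each gate to a net of $\mathsf U(4)$ of radius $1/(2mg)$.
This changes each $\cC_t$ by at most $1/(2m)$, and so changes $A$ by at most $1$.
A rounded gate and its position take $O(\log g+\log S)=O(n)$ bits to describe.
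The position of a query takes $O(n\log S)=O(n^2)$ bits.
Since $nm\le g$, there are $e^{O(ng)}$ rounded circuits.
A union bound finishes the proof when $c_1$ is small.
\end{proof}

\subsection{Bound for small circuits}\label{sec:small}

In the rest of the paper, $Z$ is Haar-random.
Circuits without queries can be simulated using classical randomness, so we assume there are none.
We then fix the classical randomness so that the average success probability is still at least $2/3$.
The algorithm is now a finite decision tree.
Write $y=(y_1,y_2,\dots)$ for the list of outcomes, $p(y|Z)$ for its probability, and $\widehat Z_y$ for the output.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $m=\lfloor c(d/n)^{2/3}\rfloor$.
Each circuit touches at most $2nm$ qubits, so Proposition~\ref{prop:good} applies with $S=g=2nm$.

Let $\nabla$ and $\Delta$ be the gradient and Laplacian in the directions $Ze^{\ii sT_\alpha}$.
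Let $\mathcal I(Z)=\sum_y\|\nabla p(y|Z)\|^2/p(y|Z)$ be the trace of the Fisher information, where terms with $p(y|Z)=0$ are omitted.
By~\eqref{eq:interaction} and~\eqref{eq:variance}, one circuit with $w$ queries has Fisher information of trace at most $4\sum_\alpha\|K(T_\alpha)\ket0\|^2\le4dw\|A\|$.
The scores of successive circuits are martingale differences, so these contributions add.
Thus $\mathcal I\le64dQ$ for good $Z$, and $\mathcal I\le4dmQ$ for all $Z$.
Since $e^{-ng}\le1/m$, we get $\E\,\mathcal I\le68dQ$.

For fixed $y$, set $u=1-|\Tr\widehat Z_y^\dagger Z|^2/d^2$ and $\ell_y=\sqrt{\eps^2+u}$.
Let $\theta_j$ be the eigenphases of $\widehat Z_y^\dagger Z$, shifted so that the trace is nonnegative.
Direct differentiation gives
\[
\Delta u=2d(1-u)-\frac2d,\qquad\|\nabla u\|^2=\frac{4(1-u)}{d^2}\sum_j\sin^2\theta_j\le\frac{4u}d .
\]
The last step uses $\frac1d\sum_j\cos^2\theta_j\ge(\frac1d\sum_j\cos\theta_j)^2=1-u$.
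It follows that
\[
\|\nabla\ell_y\|^2\le\frac1d,\qquad\Delta\ell_y\ge\frac{d(1-u)-2/d}{\ell_y}.
\]
On success, $u\le\eps^2/4$ by~\eqref{eq:metrics}, so $\Delta\ell_y\ge d/(2\eps)$.
In all cases $\Delta\ell_y\ge-2/(d\eps)$.
Integration by parts and Cauchy--Schwarz now give
\[
\frac d{4\eps}\le\E_Z\sum_yp(y|Z)\,\Delta\ell_y=-\E_Z\sum_y\nabla p(y|Z)\cdot\nabla\ell_y\le\sqrt{\E\,\mathcal I/d}\le\sqrt{68Q}.\qedhere
\]
\end{proof}

\subsection{Bound for general circuits}

We need one classical estimate, which is proved in Appendix~\ref{app:jensen}.

\begin{lemma}\label{lem:jensen}
Let $f$ be entire with $f(0)=1$.
Let $s$ be uniform in $[r/2,r]$, and let $\zeta$ be uniform on the circle $|\zeta|=2r$.
Then $\E\log^-|f(s)|\le C\,\E\log^+|f(\zeta)|$ for an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
For a small constant $c_2>0$, let
\[
m_*=c_2\min\Big\{\frac1{\eps^2Sn^2},\ \Big(\frac{d^2}{\gamma n}\Big)^{1/3}\Big\}.
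\]
It suffices to prove $Q=\Omega(\frac{d^2}\eps\sqrt{m_*/S})$.
If $m_*<S$, this follows from the lower bound of~\cite{HKOT}.
Otherwise let $m=\lfloor m_*\rfloor$ and $g=\lceil\gamma\rceil m$.
Then $S\le m\le d$, and Proposition~\ref{prop:good} applies.

Let $H=d^{-1/2}\sum_{a<b}x_{ab}(E_{ab}+E_{ba})$, with uniformly random signs $x_{ab}$, conditioned on $\|H\|\le C_0$.
For a suitable absolute constant $C_0$, this condition has probability at least $1/2$~\cite[Section 4.4]{Ver}.
So the conditioning at most doubles any probability.
Let $r=100\eps$, let $s$ be uniform in $[r/2,r]$, and put $Z'=Ze^{\ii sH}$.
The algorithm is run on $Z$, so $(s,H)$ is independent of $(Z,y)$.
We bound the following quantity from both sides:
\[
D=\E\Big[\mathbf 1[Z\text{ good}]\,\log^+\frac{p(y|Z)}{p(y|Z')}\Big].
\]

\emph{Step 1: Success forces $D\ge d^2/128$.}
Fix $s$ and a unitary $W$, and suppose that $e^{-\ii sH}$ and $e^{-\ii sH'}$ are both within $\dist$-distance $\eps$ of $W$.
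Since $\eps$ is small, $C_0^2r^2\le\eps$.
Expanding the exponentials gives a phase $\phi$ with
\[
\|(1-\phi)I-\ii s(H-\phi H')\|\le3\eps .
\]
Keeping only the off-diagonal entries, $\|H-\phi H'\|_F\le3\eps\sqrt d/s\le0.06\sqrt d$.
Choose $\sigma=\pm1$ with $\sigma\Real\phi\ge0$.
Each pair $a<b$ with $x_{ab}\ne\sigma x'_{ab}$ contributes at least $4/d$ to $\|H-\phi H'\|_F^2$.
So $x$ agrees with $x'$ or with $-x'$ on at least three quarters of the $\binom d2\ge d^2/4$ pairs.
By Hoeffding's inequality,
\[
\Pr_H[\dist(e^{-\ii sH},W)\le\eps]\le4e^{-d^2/32}.
\]

The unitary $Z'$ is Haar-random and independent of $(s,H)$.
Therefore, with $\theta=e^{-d^2/64}$,
\[
\Pr\big[\text{success and }p(y|Z')\ge\theta p(y|Z)\big]
\le\frac1\theta\,\E_{Z'}\sum_yp(y|Z')\Pr_{s,H}\big[\dist(\widehat Z_y,Z'e^{-\ii sH})\le\eps\big]\le4\theta .
\]
So with probability at least $2/3-4\theta-e^{-ng}\ge1/2$, the unitary $Z$ is good and the log-likelihood ratio exceeds $d^2/64$.

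\emph{Step 2: One block.}
From now on, fix a good $Z$ and let $|\zeta|=2r$.
A \emph{block} is a circuit with $w\le m$ queries and at most $g$ gates.
By~\eqref{eq:variance}, $K_I(H)$ is a sum $\sum_{a<b}x_{ab}X_{ab}$ of Hermitian matrices with $\|\sum X_{ab}^2\|\le32|I|$.
The matrix Rademacher bound~\cite[Theorem 4.1]{Tro}, with the factor two for conditioning, gives
\[
\Pr[\|K_I(H)\|\ge t]\le2^{S+2}e^{-t^2/(64|I|)} .
\]
Call $H$ \emph{typical} for the block if $\|K_I(H)\|\le\Lambda\sqrt{|I|}$ for every interval $I\subseteq[w]$, where $\Lambda=C_1\sqrt S$.
There are at most $d^2\le4^S$ intervals.
So for a large constant $C_1$, the matrix $H$ is typical except with probability $1/d$.

Let $P_I$ be the ordered product of $e^{\ii\zeta H_t}$ over $t\in I$, and let $u=2r\Lambda$.
For small $c_2$ we have $3nu\sqrt m\le1$.
We claim that, for typical $H$,
\begin{equation}\label{eq:dyadic}
\|P_I-1-\ii\zeta K_I(H)\|\le u^2|I|\,(1+2\lceil\log_2|I|\rceil),\qquad\|P_I-1\|\le2u\sqrt{|I|}.
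\end{equation}
The second bound follows from the first, because $1+2\lceil\log_2m\rceil\le3n$.
For $|I|=1$, the first bound is Taylor's theorem.
Otherwise, split $I$ into halves $I_1,I_2$.
The remainder for $I$ is the sum of the remainders for the halves, plus $(P_{I_2}-1)(P_{I_1}-1)$.
By induction this product has norm at most $4u^2\sqrt{|I_1||I_2|}\le2u^2|I|$, which proves the claim.

For every $H$ we have $\log\|P_{[w]}\|\le2rC_0w$.
Combining this with~\eqref{eq:dyadic},
\begin{equation}\label{eq:block}
\E_H\log^+\|P_{[w]}\|=O(\eps\sqrt{Sm}).
\end{equation}
If the block is a whole circuit, we can also remove the first-order term.
Put $\kappa=\bra0K(H)\ket0$.
For typical $H$,~\eqref{eq:dyadic} gives $\|P_{[w]}\ket0\|^2\le1-2\kappa\Imag\zeta+O(u^2nw)$, while $|e^{-\ii\zeta\kappa}|^2=e^{2\kappa\Imag\zeta}$.
For every $H$ we have $|\kappa|\le C_0w$.
Hence
\begin{equation}\label{eq:short}
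\E_H\log^+\|e^{-\ii\zeta\kappa}P_{[w]}\ket0\|^2=O(\eps^2Snw+\eps w/d)=O\big(\eps w\sqrt{S/m}\big),
\end{equation}
where the last step uses $\eps n\sqrt{Sm}\le1$.

\emph{Step 3: The whole algorithm.}
Let $\cC^1,\cC^2,\dots$ be the circuits run on the transcript $y$.
Cut each one greedily into blocks.
Every block except the last of its circuit has $m$ queries or $g$ gates, so there are at most $Q/m+G/g\le2Q/m$ such blocks.
Thus the circuits with more than one block contain at most $4Q/m$ blocks in total.

Let $\kappa_i$ be as above if $\cC^i$ is a single block, and let $\kappa_i=0$ otherwise.
Put
\[
\nu_i=\|e^{-\ii\zeta\kappa_i}\cC^i(Ze^{\ii\zeta H})\ket0\|^2 .
\]
By~\eqref{eq:interaction},~\eqref{eq:block}, and~\eqref{eq:short}, every fixed $y$ satisfies
\begin{equation}\label{eq:nu}
\E_H\sum_i\log^+\nu_i=O\big(\eps Q\sqrt{S/m}\big).
\end{equation}

For $y$ with $p(y|Z)>0$, define the entire function
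\[
f(\zeta)=\prod_ie^{-\ii\zeta\kappa_i}\frac{\bra{y_i}\cC^i(Ze^{\ii\zeta H})\ket0}{\bra{y_i}\cC^i(Z)\ket0}.
\]
It satisfies $f(0)=1$ and $|f(s)|^2=p(y|Z')/p(y|Z)$.
For fixed $\zeta$ and $H$, the numbers $|e^{-\ii\zeta\kappa_i}\bra{y_i}\cC^i(Ze^{\ii\zeta H})\ket0|^2/\nu_i$ form a probability distribution on $y_i$ at each node of the tree.
So $X=|f(\zeta)|^2/\prod_i\nu_i$ has expectation at most $1$ over $y$.
Also $\log^+|f(\zeta)|^2\le X+\sum_i\log^+\nu_i$.
The distribution of $y$ does not depend on $H$, so~\eqref{eq:nu} gives
\[
\E_{y,H}\log^+|f(\zeta)|^2\le1+O\big(\eps Q\sqrt{S/m}\big).
\]
By Lemma~\ref{lem:jensen}, $D=O(1+\eps Q\sqrt{S/m})$.
Comparing with Step 1 gives $Q=\Omega(\frac{d^2}\eps\sqrt{m/S})$ for large $d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gates}]
For small $c'$, the first term in Theorem~\ref{thm:lower}(a), multiplied by $c$, exceeds $Cd^2/\eps$.
So $Q$ is at least $c$ times the second term, which gives $\gamma=\Omega(d^2/(S^3n))$.
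The assumption on $S$ makes this at least $2n$.
Hence $G\ge Q\gamma/2$, and the claim follows from $Q=\Omega(d^2/\eps)$.
\end{proof}

\appendix
\section{Deferred proof of Lemma~\ref{lem:jensen}}\label{app:jensen}

\begin{proof}
Rescale so that $2r=1$, and let $a$ range over the zeros of $f$ in the unit disk, with multiplicity.
Jensen's formula says that
\begin{equation}\label{eq:jensen}
\E\log^+|f(\zeta)|=\E\log^-|f(\zeta)|+\sum_a\log\frac1{|a|}.
\end{equation}
For $s\le1/2$ the Poisson kernel is at most $3$.
So the Poisson--Jensen formula gives
\[
\log^-|f(s)|\le3\,\E\log^-|f(\zeta)|+\sum_aG(s,a),
\]
where
\[
G(s,a)=\log\Big|\frac{1-\bar as}{s-a}\Big|=\frac12\log\Big(1+\frac{(1-s^2)(1-|a|^2)}{|s-a|^2}\Big).
\]
If $|a|\ge3/4$, then $G(s,a)\le8(1-|a|^2)\le16\log(1/|a|)$.
If $|a|<3/4$, then $G(s,a)\le\log(2/|s-a|)$.
The average of this over $s\in[1/4,1/2]$ is at most an absolute constant, while $\log(1/|a|)\ge\log(4/3)$.
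In both cases $\E_sG(s,a)=O(\log(1/|a|))$, and~\eqref{eq:jensen} completes the proof.
\end{proof}

\end{document}
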